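# Long-Term Memory in Linear Bandits: Geometry Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial linear bandits with $K$ actions in $\mathbb R^d$, when the benchmark consists of $S$ segments but uses only $n$ distinct actions. Over $T$ rounds, a learner that is told those actions has regret about $\sqrt{nST}$, and a learner that ignores their recurrence has regret about $\sqrt{dST}$. We determine what is possible when the actions must be learned. Against an oblivious adversary, the minimax regret on the worst action set is
$$\min\Big\{T,\ \sqrt{dST},\ \sqrt{n(S+K)T}\Big\}$$
up to a factor $(KT)^{o(1)}$. Thus a learner can exploit linearity or recurrence, but in general not both. The two can be combined under a geometric condition: if $M$ subspaces of dimension $r\ge n$ cover the action set, our algorithm has regret $\tilde O(\sqrt{rT(S+nM)})$. This algorithm builds on the informative sets that Hao et al. (2023) introduced to analyze expert demonstrations.

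## 1 Introduction

Changing environments often return to earlier conditions. The best route through a network may change every day, while a few routes account for all the days. A learner with *long-term memory* should pay the full price of discovering each such action only once. With full information, Bousquet & Warmuth (2002) showed how to achieve this, and the saving is logarithmic.

With bandit feedback the possible saving is polynomial. Hao et al. (2023) identify the mechanism in a different setting. They show that demonstrations produce a small *informative set* that probably contains the optimal action. Splitting the regret according to membership in this set reduces both the entropy and the information ratio, and only the latter gives a polynomial gain. We ask whether a learner can build such a set from its own experience.

We study this question in linear bandits, where observations of one action carry information about others. To our knowledge, the best previous upper bound there is $\tilde O(\sqrt{dST})$, while concatenating standard lower bounds gives only about $\sqrt{\min\{n,d\}ST}+\sqrt{ndT}$.

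**Contributions.** We prove three results.

(i) We give an algorithm that samples its informative set from a softmax of past successes. Its regret is governed by the number of low-dimensional subspaces needed to cover the action set (Theorem 4.6). For actions with a bounded number of nonzero coordinates, it improves polynomially on $\sqrt{dST}$.

(ii) We show that an informative set can be unlearnable. On a suitable action set with $K\ge dS$, the regret is nearly $\sqrt{dST}$ even if the change points are known and one of two fixed actions is optimal in every round (Theorem 5.4).

(iii) We deduce the minimax rate jointly in $d,K,n,S,T$ (Theorem 5.5). The bounds match up to a subpolynomial factor, which is larger than polylogarithmic.

**Related Work.** Zheng et al. (2019) introduced long-term memory for multi-armed bandits, obtained a $T^{2/3}$ bound for sparse losses, and asked for the best achievable rate. Azizi et al. (2022) obtained $\tilde O(n\sqrt{nST}+(n^4K/S)^{1/3}T)$ for piecewise-stationary arms, with better bounds when the optimal arms can be identified in every task.

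In the linear setting, Khodak et al. (2023) give meta-learning guarantees in terms of the similarity of the *estimated* optimal actions. Theorem 5.4 shows that a small set of *true* optimal actions need not help. Duong et al. (2024; 2026) assume that the task parameters lie in a low-dimensional subspace. We constrain only the benchmark.

Several tools come from elsewhere. Randomized tests at multiple time scales appear in Auer et al. (2019) and Wei & Luo (2021). Qian & Wei (2026) and Zhang (2026) use gains against an oblivious adversary to offset the cost of adapting to switches. We also use weight doubling (Clarkson, 1995), fixed share (Herbster & Warmuth, 1998), implicit exploration (Neu, 2015), multiplicative bets against a baseline (Sani et al., 2014), and a log-determinant regularizer (Zimmert & Lattimore, 2022). The lower bound adapts the hidden-direction distributions that Diakonikolas et al. (2017) used for statistical query bounds.

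## 2 Problem Setting

Let $\mathcal A\subset\mathbb R^d$ contain at most $K$ actions. Before play, an adversary fixes vectors $\theta_1,\dots,\theta_T$ such that $\ell_t(a)=\langle a,\theta_t\rangle\in[0,1]$ for all $a\in\mathcal A$. In round $t$ the learner chooses $A_t\in\mathcal A$ and observes only $\ell_t(A_t)$.

A *comparator* is a sequence $u_1,\dots,u_T$ in $\mathcal A$ with at most $S-1$ switches and at most $n$ distinct values. The learner knows $T,S,n$. Define
$$R(\mathcal A)=\inf_{\text{learner}}\ \sup_{\theta,u}\ \mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(u_t)\big),\qquad R(d,K)=\sup_{\mathcal A}R(\mathcal A).$$
We assume $2\le d\le K$, $2\le n\le\min\{S,K\}$ and $S\le T$. Put $L=\max\{32,\lceil\log_2(KT)\rceil\}$. The notation $\tilde O$ hides powers of $L$, and $\mathbb E_t$ conditions on the learner's state at the start of round $t$.

### 2.1 Subspace Covers

Let $M(r)$ be the least number of subspaces of dimension at most $r$ whose union contains $\mathcal A$.

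**Remark 2.1.** Always $M(d)=1$ and $M(r)\le\lceil K/r\rceil$. If every action has at most $k$ nonzero coordinates, then splitting the coordinates into $b$ blocks gives $M(k\lceil d/b\rceil)\le b^k$.

## 3 Learning an Informative Set

The algorithm runs a baseline on a short random *list* of actions. It places *bets* on other actions that appear to beat the baseline. It also *audits* one random subspace at a time, to learn which actions belong on later lists.

Fix $r\ge n$ and partition $\mathcal A$ into $M=M(r)$ groups, each spanning at most $r$ dimensions. By padding with zero losses, assume that $T$ is a power of two. Let $\tau$ be the largest power of two not exceeding $T/(S+nM)$, and set
$$m=2400\,rL^4,\qquad \lambda=(m\tau)^{-1/2},\qquad \delta=2^{-6L}.$$
Assume $T\ge72L^2m(S+nM)$, since otherwise Theorem 4.6 is trivial. Then $\lambda\le1$, $mL\le T$ and $\lambda\tau\ge6L$.

A dyadic interval has the form $\{(i-1)2^j+1,\dots,i2^j\}$. A *window* is a dyadic interval $I$ with $6L/\lambda\le|I|\le\tau$, and its *scale* is its length. There are at most $L$ dyadic lengths up to $\tau$, and at most $T$ windows.

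**1. Sampling.** Each scale keeps credits $c(a)$, initially zero. At the start of a window $I$, let $w_I(a)\propto2^{c(a)}$, using the credits of its scale. Independently draw:

- a list $\mathcal U_I$ of $m$ samples from $w_I$;
- $m$ further samples from $w_I$, called bets;
- a uniformly random group $G_I$.

**2. Tests.** A test with parameters $(G,\rho,\alpha,\beta)$ runs during $I$ on a set $G$ of rank at most $\rho$. Each bet $b$ gets a test with parameters $(\{b\},1,26L,66L^2)$. The audit is the test with parameters $(G_I,r,52L,65L^2)$.

A test starts with scores $Z(a)=0$ and with all $a\in G$ *live*. Working in the span of $G$, define
$$V(\pi)=\sum_{a\in G}(\pi(a)+\delta)aa^\top,\qquad F(\pi)=\langle\pi,Z\rangle+H(\pi)+\frac\beta\rho\log\det V(\pi),$$
where $H$ is Shannon entropy. The design $\pi_t$ maximizes $F$ over distributions on the live actions. A live bet $b$ has *stake* $s_t=e^{Z(b)-26L}/(6L^2)$.

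**3. Play.** Each round gets an independent random label. It is *base* with probability $1/2$ and *bet* with probability $1/4$. Each test of a current window $I$ owns two labels, *reference* and *probe*, each with probability
$$q=\rho\lambda^2|I|/L.$$
The test labels have total probability at most $8m\lambda^2\tau/L\le1/4$. Any remaining probability goes to an idle label.

The learner draws $B_t$ from the baseline distribution $p_t$ and plays it, with two exceptions. On the probe label of a test with live actions, it plays a sample from that test's $\pi_t$. On the bet label, if the stakes sum to at most one, it plays each live bet with probability equal to its stake, and $B_t$ with the remaining probability.

**4. Test updates.** For each of its live actions, a test computes
$$\hat x_t(a)=\frac{\ell_t(A_t)}q\Big(\mathbb I(\text{its reference label})-\mathbb I(\text{its probe label})\,a^\top V(\pi_t)^{-1}A_t\Big)$$
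and adds $\log(1+\lambda\hat x_t(a))$ to $Z(a)$. Appendix A shows that this is well defined. The action *passes* if $Z(a)\ge\alpha$ and *fails* if $Z(a)\le-\beta$. In either case it stops being live. At the end of $I$, every action that passed the audit receives one credit at the scale of $I$.

**5. Baseline updates.** Let $\mathcal U_t=\bigcup_{I\ni t}\mathcal U_I$, and let $p_1$ be uniform on $\mathcal U_1$. For $a\in\mathcal U_t$, set
$$\hat\ell_t(a)=\frac{2\ell_t(a)\,\mathbb I(\text{base},B_t=a)}{p_t(a)},\qquad \tilde p_{t+1}(a)\propto\frac{p_t(a)}{1+\lambda\hat\ell_t(a)},$$
with $\tilde p_{t+1}=0$ elsewhere. To form $p_{t+1}$, give each $a\in\mathcal U_{t+1}$ mass $(1-1/T)\tilde p_{t+1}(a)$, and spread the remaining mass evenly over $\mathcal U_{t+1}$.

## 4 An Informative-Set Analysis

### 4.1 Why Counting Comparators Is Not Enough

Exponential weights with John's exploration competes with any $N$ fixed action sequences at regret $O(\sqrt{dT\log N})$ (Bubeck et al., 2012). There are at most $K^n(nT)^S$ comparators, so
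$$R(\mathcal A)=O\Big(\sqrt{dT\,(S\log(nT)+n\log K)}\Big)=O\big(\sqrt{dSTL}\big).\tag{1}$$
Recurrence enters (1) only through logarithms. Restricting the baseline to a list replaces $d$ by the size of the list, but leaves a remainder for the times when the list misses a good action. Hao et al. make their remainder small by assuming a competent expert. We cancel ours with the gains from the bets.

### 4.2 A Regret Decomposition

Define the advantage of $a$ over the baseline, and its scaled sum on an interval $J$, by
$$x_t(a)=\langle p_t,\ell_t\rangle-\ell_t(a),\qquad X_J(a)=\lambda\sum_{t\in J}x_t(a).$$

**Definition 4.1.** An action $a$ is *critical* on a window $I$ if $X_I(a)>65L$ and $X_J(a)\le65L$ for every dyadic $J\subsetneq I$. It is *promising* on $I$ if some prefix $P$ of $I$ has $X_P(a)\ge39L$ and every shorter prefix $P'$ has $X_{P'}(a)>-65L^2-13L$. Write $\mathcal C_I$ and $\mathcal P_I$ for these two sets of actions.

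**Lemma 4.2.** There is an event $\mathcal E$ of probability at least $1-T^{-3}$ on which:

(a) the stakes sum to at most one in every round;

(b) the set of actions passing the audit of any window $I$ contains $\mathcal C_I\cap G_I$ and is contained in $\mathcal P_I\cap G_I$;

(c) every bet of $I$ that lies in $\mathcal P_I$ passes.

The proof is in Appendix B. Part (a) is where the list acts as an informative set. The list and the bets have the same distribution, so few bets can beat the whole list at once, and each of those can be given a large stake.

Fix a comparator $u$. Averaging over the labels shows that the regret equals $\mathrm{Base}+\mathrm{Probe}-\mathrm{Gain}$, where
$$\mathrm{Base}=\mathbb E\sum_tx_t(u_t),\qquad \mathrm{Probe}=-\mathbb E\sum_{\text{tests}}q\sum_t\langle\pi_t,x_t\rangle,$$
$$\mathrm{Gain}=\frac14\,\mathbb E\sum_t\mathbb I(\text{stakes sum to at most }1)\sum_{\text{live bets }b}s_t\,x_t(b).$$
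The inner sum in Probe runs over the rounds in which the test has a live action. Let
$$\Sigma=\mathbb E\sum_Iw_I(\mathcal P_I),$$
which measures how much sampling weight falls on good actions that the baseline missed.

**Lemma 4.3.** $\lambda\,\mathrm{Base}\le65LT/\tau+65L^2S+130L^4nM+98nL^2\Sigma$.

**Lemma 4.4.** $\lambda\,\mathrm{Probe}\le800L^3T/\tau+1$.

**Lemma 4.5.** $\lambda\,\mathrm{Gain}\ge100rL^2\Sigma-2$.

These are proved in Appendices C, D and E.

### 4.3 Geometry-Dependent Regret Bound

Since $r\ge n$, the gain cancels the term in $\Sigma$. Moreover $T/\tau\le2(S+nM)$ and $1/\lambda\le\sqrt{mT/(S+nM)}$. Adding the three bounds proves the following.

**Theorem 4.6.** For every action set and every integer $r\ge n$,
$$R(\mathcal A)=O\Big(L^6\sqrt{rT\,\big(S+nM(r)\big)}\Big).$$

**Corollary 4.7.** Every action set satisfies $R(\mathcal A)=\tilde O(\sqrt{n(S+K)T})$. If each action has at most $k$ nonzero coordinates, then also
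$$R(\mathcal A)=\tilde O\Big(\sqrt{(n+k)ST}+\sqrt{kdST}\,(n/S)^{1/(2k)}\Big).$$

*Proof.* Apply Remark 2.1. For the first bound take $r=n$. For the second take $b=\lfloor(S/n)^{1/k}\rfloor$ and $r=\max\{n,k\lceil d/b\rceil\}$, so that $nM(r)\le S$. ∎

The second bound applies to any family of paths, matchings or slates with at most $k$ components, when only the total loss is observed.

## 5 A Matching Lower Bound

An audit measures a few dimensions accurately. One might hope to do better by measuring all dimensions roughly and pooling the results across segments. We now show that an oblivious adversary can make rough measurements almost worthless. Set
$$d'=d-2,\quad N=K-1,\quad \Gamma=8\log(100K),\quad z=16\sqrt L,\quad \kappa=\big\lceil\sqrt{L/\log L}\big\rceil,$$
$$\eta=\tfrac13(2z)^{-2\kappa},\qquad \omega=e^{-2L/\kappa},\qquad \varepsilon=\Big(\frac{\omega}{e(z+2)^2}\Big)^2.$$
Each of $\Gamma$, $1/\eta$ and $1/\varepsilon$ is $\exp(O(\sqrt{L\log L}))$. Let
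$$\Lambda=\exp\big(C\sqrt{L\log L}\big)$$
for a sufficiently large absolute constant $C$. Through Theorem 5.4 we assume $d\ge\Lambda$. Since $L\ge\log_2d$, this forces $L$ to be large, and gives $d'\ge40L$, $N\ge20/\eta$, $\omega\le1/2$ and $e^{-L}\le\eta/100$.

### 5.1 The Hard Environment

**Lemma 5.1.** There are unit vectors $v_1,\dots,v_N\in\mathbb R^{d'}$ such that $|\langle v_i,v_j\rangle|\le1/2$ for $i\ne j$, and $\|\sum_{i\in J}v_iv_i^\top\|\le\Gamma$ whenever $|J|\le d'$.

**Lemma 5.2.** There is a distribution $\nu$ with the same first $\kappa$ moments as $\mathcal N(0,1)$ that puts mass $\eta$ at $z$ and the remaining mass in $[-z/2,z/2]$.

Both lemmas are proved in Appendix F. The actions are $a_0=(1,0,\mathbf 0)$ and $a_i=(1,1,v_i)$ for $1\le i\le N$.

A *task* lasts $\tau_0=\lfloor T/S\rfloor$ rounds. It draws one vector $g\in\mathbb R^{d'}$ and uses the linear losses
$$\ell_t(a_0)=\frac12+\frac{\xi_t}{8z},\qquad \ell_t(a_i)=\ell_t(a_0)+\frac\sigma{8z}\Big(\frac{3z}4-\langle v_i,g\rangle\Big),\tag{2}$$
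where $0<\sigma\le1$ and the $\xi_t$ are independent standard Gaussians. Appendix H conditions these losses to lie in $[0,1]$.

Under hypothesis $0$, $g\sim\mathcal N(0,\mathbf I)$. Under hypothesis $i\ge1$, the component $\langle v_i,g\rangle$ has law $\nu$, and the orthogonal component is an independent standard Gaussian. Thus, under hypothesis $i$, action $a_i$ beats $a_0$ by $\sigma/32$ per round with probability $\eta$.

### 5.2 An Information Decomposition

We again split according to membership in a small data-dependent set, this time to bound information.

**Lemma 5.3.** Fix a deterministic strategy for one task, and let $P_i$ be the law of its transcript under hypothesis $i$. Suppose $h:=\sigma^2\tau_0\le\varepsilon d'/\Gamma$. There is a set $\mathcal U\subseteq\{1,\dots,N\}$, determined by the transcript, such that $|\mathcal U|\le\Gamma h/\varepsilon$ and
$$\mathrm{TV}(P_0,P_i)\le P_0(i\in\mathcal U)+3e^{-2L}\qquad\text{for all }i\ge1.$$

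The proof is in Appendix G. The set $\mathcal U$ consists of the actions whose posterior variance has dropped appreciably. About any other action, the task reveals almost nothing that carries over to later tasks. The learner is therefore reduced to searching through the $K$ actions a few at a time.

**Theorem 5.4.** If $d\ge\Lambda$, the action set above satisfies
$$R(\mathcal A)\ge\Lambda^{-1}\min\big\{T,\sqrt{dST},\sqrt{nKT}\big\}.$$
This holds even if the task boundaries are known, the loss differences between actions are constant within each task, and the comparator is optimal in every round.

The proof is in Appendix H. For $n=2$, one demonstration of the hidden action would reduce the regret on this instance to $O(\sqrt{ST})$, by running a two-armed bandit in each task.

### 5.3 The Minimax Rate

**Theorem 5.5.** Let $\Psi=\min\{T,\sqrt{dST},\sqrt{n(S+K)T}\}$. For all parameters allowed in Section 2,
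$$e^{-O(\sqrt{L\log L})}\,\Psi\ \le\ R(d,K)\ \le\ O(L^6)\,\Psi.$$

*Proof.* The upper bound follows from (1) and Corollary 4.7.

For the lower bound, Auer et al. (2002, Theorem 5.1) give a distribution over losses on $k\ge2$ arms that forces expected regret at least $\frac1{20}\min\{\tau_0,\sqrt{k\tau_0}\}$ in $\tau_0$ rounds. Running $S$ independent copies on $k=\min\{n,d\}$ basis vectors gives
$$R(d,K)\ge\tfrac1{40}\min\big\{T,\sqrt{\min\{n,d\}ST}\big\}.$$
If $d<\Lambda$, this already suffices. Otherwise combine it with Theorem 5.4, using $\min\{dS,n(S+K)\}\le\min\{dS,nS\}+\min\{dS,nK\}$. ∎

**Remark 5.6.** Neither term of Theorem 4.6 can be improved polynomially in general, as long as it is below $T$. Theorem 5.5 with $d=r$ and $K=rS$ yields the term $\sqrt{rST}$. Running $n$ independent bandits with $rM$ arms in sequence yields the term $\sqrt{rnMT}$.

## 6 Conclusions and Future Work

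The value of recurring actions in a linear bandit depends on the geometry of the action set. If few low-dimensional subspaces cover it, the learner can build an informative set by examining them one at a time. In the worst case, the best it can do, up to a subpolynomial factor, is to ignore either the linear structure or the recurrence.

We do not know whether the factor $\exp(O(\sqrt{L\log L}))$ can be replaced by a power of $L$, or whether the exponent $1/(2k)$ for sparse actions is optimal. Adapting to unknown $S$ and $n$ in the linear setting is another natural next step.

## Appendix A. Properties of the Tests

Fix a test on a window $I$, and write $V=V(\pi_t)$. Entropy has infinite slope at the boundary of the simplex, so $\pi_t$ gives positive mass to every live action. By first-order optimality,
$$Z(a)-\log\pi_t(a)+\frac\beta\rho\|a\|_{V^{-1}}^2$$
is constant over the live actions. Its average under $\pi_t$ is at most $\alpha+L+\beta$. Since $Z(a)>-\beta$ and $\alpha+L\le\beta$, every live action satisfies $\|a\|_{V^{-1}}^2\le3\rho$.

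Hence $|a^\top V^{-1}b|\le3\rho$ for live $a,b$, and
$$\sum_{b\in G}(\pi_t(b)+\delta)(a^\top V^{-1}b)^2=\|a\|^2_{V^{-1}}\le3\rho.$$
Also $\mathbb E_t\hat x_t(a)-x_t(a)=\delta\sum_{b\in G}(a^\top V^{-1}b)\ell_t(b)$. By Cauchy–Schwarz, this has absolute value at most $\sqrt{3\rho\delta K}\le T^{-2}$. Substituting the value of $q$ and using $\lambda|I|\ge6L$, we obtain for every live $a$
$$\lambda|\hat x_t(a)|\le\tfrac12,\qquad \lambda^2\,\mathbb E_t\hat x_t(a)^2\le\frac{4L}{|I|},\qquad |\mathbb E_t\hat x_t(a)-x_t(a)|\le T^{-2}.\tag{3}$$

## Appendix B. Proof of Lemma 4.2

**Scores are accurate.** For $y\ge-1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. So (3) gives, for a live action $a$,
$$\mathbb E_t[1+\lambda\hat x_t(a)]\le e^{\lambda x_t(a)+T^{-2}},\qquad \mathbb E_t[(1+\lambda\hat x_t(a))^{-1}]\le e^{-\lambda x_t(a)+T^{-2}+8L/|I|}.$$
Apply Ville's inequality to the two resulting supermartingales. With probability at least $1-2e^{-4L}$, after every update of $a$,
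$$|Z(a)-X_P(a)|\le13L,\tag{4}$$
where $P$ is the elapsed prefix of $I$.

**The baseline competes with the list.** Fix a window $I$, a prefix $P$ and $b\in\mathcal U_I$. Let $Y_t=\sum_ap_t(a)/(1+\lambda\hat\ell_t(a))$. Since $(1+y)^{-1}\le1-y+y^2$ for $y\ge0$, and $|\mathcal U_t|\le mL$,
$$\mathbb E_tY_t\le e^{-\lambda\langle p_t,\ell_t\rangle+2L/\tau},\qquad \mathbb E_t[1+\lambda\hat\ell_t(b)]\le e^{\lambda\ell_t(b)}.$$
Apply Markov's inequality to the two corresponding normalized products over $P$. With probability at least $1-2e^{-4L}$,
$$\sum_{t\in P}\log\frac{\tilde p_{t+1}(b)}{p_t(b)}=-\sum_{t\in P}\Big(\log Y_t+\log(1+\lambda\hat\ell_t(b))\Big)\ge X_P(b)-10L.$$
During $I$ we have $p_t(b)\ge1/(KT)$ and $p_t(b)\ge(1-1/T)\tilde p_t(b)$. The left side therefore telescopes to at most $\log(KT)+\tau/(T-1)\le2L$, so
$$X_P(b)\le12L.\tag{5}$$

**Few bets beat the list.** Fix $I$ and $P$. Given $w_I$, the $m$ list entries and $m$ bets are i.i.d. Rank them by total loss on $P$, which is a fixed function of the action, breaking ties at random. The first $5L$ are all bets with probability at most $2^{-5L}$. Outside this event, (5) implies that fewer than $5L$ bets have $X_P(b)>12L$.

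Let $\mathcal E$ be the event that none of these failures occurs. There are at most $T(m+K)\le2\cdot2^{2L}$ instances of (4), at most $LTm\le2^{2L}$ instances of (5), and at most $LT$ pairs $(I,P)$. As $e^{-4L}\le2^{-5L}$, we get $\mathbb P(\mathcal E^c)\le7\cdot2^{-3L}\le T^{-3}$. We now work on $\mathcal E$.

**Part (a).** Every stake is at most $1/(6L^2)$. By (4), all but $5L$ live bets of each current window have $Z\le25L$. The total stake is thus at most $L(5L+me^{-L})/(6L^2)\le1$.

**Part (b).** Let $a\in\mathcal C_I\cap G_I$. For a nonempty prefix $P$, the set $I\setminus P$ is a disjoint union of at most $L$ proper dyadic subintervals. Hence $X_P(a)>65L-65L^2$, and by (4) the action never fails. If it is still live in the last round, its final score exceeds $65L-13L=52L$, so it passes.

Conversely, suppose $a$ passes the audit at the end of a prefix $P$. Then (4) gives $X_P(a)\ge39L$. Since $a$ did not fail earlier, (4) also gives $X_{P'}(a)>-65L^2-13L$ for each shorter prefix. So $a\in\mathcal P_I$.

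**Part (c).** Let $P$ witness that a bet is promising. Before the end of $P$, its score stays above $-65L^2-26L\ge-66L^2$, so it does not fail. Unless it has already passed, its score at the end of $P$ is at least $39L-13L=26L$. ∎

## Appendix C. Proof of Lemma 4.3

**Independence.** Generate all random choices from independent seeds. The label probabilities are fixed in advance. The bets never affect the baseline or the credits, and $G_I$ affects them only after $I$ ends. Thus $w_I$, $\mathcal C_I$ and $\mathcal P_I$ do not depend on the seeds that generate $G_I$ and the bets of $I$. Since the groups partition $\mathcal A$,
$$\mathbb P(a\in\mathcal C_I\cap G_I)=\frac{\mathbb P(a\in\mathcal C_I)}M,\qquad \mathbb E\,w_I(\mathcal P_I\cap G_I)=\frac{\mathbb E\,w_I(\mathcal P_I)}M,\tag{6}$$
$$\mathbb E\,\#\{\text{bets of }I\text{ in }\mathcal P_I\}=m\,\mathbb E\,w_I(\mathcal P_I).\tag{7}$$

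**Counting critical windows.** Fix a scale. The total weight $\sum_a2^{c(a)}$ starts at most $K$. Each window multiplies it by $1+w_I(D_I)$, where $D_I$ is the set of actions passing the audit. Each final credit is therefore at most $L+\frac32\sum_Iw_I(D_I)$. On $\mathcal E$, Lemma 4.2(b) gives
$$\sum_I\mathbb I(a\in\mathcal C_I\cap G_I)\le L+\frac32\sum_Iw_I(\mathcal P_I\cap G_I),$$
with sums over the windows of this scale. Off $\mathcal E$, the left side is at most $T$.

Let $Q(a)$ be the number of windows, at all scales, on which $a$ is critical. Taking expectations, using (6) and summing over scales,
$$\mathbb E\,Q(a)\le2ML^2+\tfrac32\Sigma.\tag{8}$$

**From windows to regret.** Start with the $T/\tau$ dyadic intervals of length $\tau$, and repeatedly halve any interval on which $u$ is not constant. Each switch lies inside at most $L$ of the halved intervals. We obtain a partition into at most $T/\tau+SL$ intervals.

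Take one such interval $J$, on which $u=a$. Continue halving whenever $X(a)>65L$. This terminates because single rounds have $X(a)\le1$. If $k$ halvings occur, then $X_J(a)\le65L(k+1)$.

Each halved interval contains a minimal dyadic interval $I$ with $X_I(a)>65L$. Such an $I$ is a window, since $\lambda|I|\ge X_I(a)$, and $a$ is critical on it. Each such $I$ lies in at most $L$ halved intervals. So $k$ is at most $L$ times the number of windows in $J$ on which $a$ is critical.

Summing over $J$,
$$\lambda\sum_tx_t(u_t)\le65L\,(T/\tau+SL)+65L^2\sum_{a\in\{u_1,\dots,u_T\}}Q(a).$$
The last sum has at most $n$ terms. Apply (8). ∎

## Appendix D. Proof of Lemma 4.4

Fix a test, and let $F_t$ be its objective in round $t$. The function $F_t-H$ is concave. First-order optimality therefore gives $F_t(\pi)\le F_t(\pi_t)-\mathrm{KL}(\pi\|\pi_t)$ for every $\pi$ on the actions live in round $t$. By the variational formula for relative entropy, every such $\pi$ satisfies
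$$F_{t+1}(\pi)\le F_t(\pi_t)+\log\sum_a\pi_t(a)(1+\lambda\hat x_t(a))\le F_t(\pi_t)+\lambda\langle\pi_t,\hat x_t\rangle.$$
The live set only shrinks, so this inequality telescopes up to the last round with a live action.

Scores start at zero and stay above $-\beta-1$. Entropy lies in $[0,L]$. With $V_G=\sum_{a\in G}aa^\top$, we have $\delta V_G\preceq V(\pi)\preceq(1+\delta)V_G$, so $\log\det V(\pi)$ varies by at most $5\rho L$. Hence
$$\lambda\sum_t\langle\pi_t,\hat x_t\rangle\ge-(\beta+1+L+5\beta L)\ge-400L^3.$$
By (3), the test contributes at most $400L^2\rho\lambda|I|+q|I|T^{-2}$ to Probe. Summed over all tests, $\sum\rho|I|\le2mLT$ and $\sum q|I|\le T$. The lemma follows from $m\lambda^2=1/\tau$. ∎

## Appendix E. Proof of Lemma 4.5

At most $mL\le T$ bets are live in any round, and each stake is at most one. By Lemma 4.2(a), removing the indicator changes $4\,\mathrm{Gain}$ by at most one. By (3), then replacing $x_t$ with $\hat x_t$ changes it by at most one more.

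For one bet, an update increases $e^{Z(b)}$ by exactly $\lambda e^{Z(b)}\hat x_t(b)$. Summing over its live rounds,
$$\lambda\sum_ts_t\hat x_t(b)=\frac{e^{Z_{\rm final}(b)}-1}{6L^2e^{26L}}\ge\frac{\mathbb I(b\text{ passes})-e^{-26L}}{6L^2}.$$
There are at most $mT\le T^2$ bets in all. By Lemma 4.2(c) and (7), the expected number that pass is at least $m\Sigma-1$. Therefore
$$\lambda\,\mathrm{Gain}\ge\frac{m\Sigma-2}{24L^2}-\frac\lambda2\ge100rL^2\Sigma-2.\qquad∎$$

## Appendix F. Proofs of Lemmas 5.1 and 5.2

**Lemma 5.1.** Draw the $v_i$ independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. By Hoeffding's inequality, the first property fails with probability at most $K^2e^{-d'/8}\le e^{-3L}$.

For the second property, it suffices to consider $|J|=d'$. Let $W$ have columns $v_i$, $i\in J$. The unit sphere has a $1/4$-net of size at most $9^{d'}$, and $\|W\|\le2\max x^\top Wy$ over pairs from this net. For each pair, Hoeffding's inequality gives
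$$\mathbb P\big(x^\top Wy\ge\sqrt\Gamma/2\big)\le e^{-\Gamma d'/8}=(100K)^{-d'}.$$
A union bound over pairs and sets $J$ gives failure probability at most $0.81^{d'}$. Both properties thus hold with positive probability. ∎

**Lemma 5.2.** Let $\mathrm{He}_j$ be the monic Hermite polynomials for $\mathcal N(0,1)$, with squared norms $j!$. Their roots are real and have absolute value at most $2\sqrt j$, so
$$|\mathrm{He}_j(x)|\le(|x|+2\sqrt j)^j.\tag{9}$$
Let $\nu_0$ be the Gauss–Hermite quadrature distribution on the roots of $\mathrm{He}_{\kappa+1}$. It is supported in $[-z/2,z/2]$ and matches the Gaussian moments through order $2\kappa+1$. Define
$$f(x)=\sum_{j=0}^\kappa\frac{\mathrm{He}_j(z)\mathrm{He}_j(x)}{j!},\qquad \nu=\eta\,\delta_z+(1-\eta f)\,\nu_0,$$
where $\delta_z$ is the point mass at $z$. By (9), $|f|\le e(2z)^{2\kappa}\le1/\eta$ on the support of $\nu_0$, so $\nu$ is nonnegative. Orthogonality gives $\int f\,\mathrm{He}_j\,d\nu_0=\mathrm{He}_j(z)$ for $0\le j\le\kappa$. Hence $\nu$ and $\nu_0$ agree on all polynomials of degree at most $\kappa$, including constants. ∎

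## Appendix G. Proof of Lemma 5.3

Let $i_t$ be the index played in round $t$, and put $v_0=0$. After a known affine transformation, the observation in (2) is $\xi_t-\sigma\langle v_{i_t},g\rangle$. Under hypothesis $0$, the posterior of $g$ is Gaussian, with mean $\hat g$ and covariance
$$\mathbf I-D=\Big(\mathbf I+\sigma^2\sum_tv_{i_t}v_{i_t}^\top\Big)^{-1}.$$
Here $D\succeq0$ and $\operatorname{tr}D\le h$. Define $\mathcal U=\{i:v_i^\top Dv_i>\varepsilon\}$.

**The set is small.** For nonempty $J\subseteq\mathcal U$ with $|J|\le d'$, Lemma 5.1 gives
$$\varepsilon|J|<\operatorname{tr}\Big(D\sum_{i\in J}v_iv_i^\top\Big)\le\Gamma h\le\varepsilon d'.$$
So $|\mathcal U|<d'$, and taking $J=\mathcal U$ gives $|\mathcal U|\le\Gamma h/\varepsilon$.

**Outside the set, the posterior mean is small.** Fix $i$ and let $Y=\langle v_i,g\rangle$. Under hypothesis $0$, its posterior is $\mathcal N(b,1-\gamma)$, where $b=\langle v_i,\hat g\rangle$ and $\gamma=v_i^\top Dv_i$. Computing $\mathbb E_0e^{sY}=e^{s^2/2}$ by conditioning on the transcript shows that $\mathbb E_0e^{sb-s^2\gamma/2}=1$. Markov's inequality with $s=\pm z/\sqrt\varepsilon$ gives
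$$P_0\big(\gamma\le\varepsilon,\ |b|>z\sqrt\varepsilon\big)\le2e^{-z^2/2}.\tag{10}$$

**The likelihood ratio is then close to one.** Hypotheses $0$ and $i$ differ only in the law of $Y$. By Bayes' rule, $dP_i/dP_0=\int\psi\,d\nu$, where $\psi$ is the ratio of the posterior and prior densities of $Y$ under hypothesis $0$. If $\gamma=0$, then $v_i$ is orthogonal to every played vector, and $\psi=1$. Otherwise Mehler's formula gives
$$\psi(x)=\frac1{\sqrt{1-\gamma}}\exp\Big(\frac{2bx-\gamma x^2-b^2}{2(1-\gamma)}\Big)=\sum_{j\ge0}\frac{\gamma^{j/2}\,\mathrm{He}_j(b/\sqrt\gamma)\,\mathrm{He}_j(x)}{j!}.$$
Suppose $\gamma\le\varepsilon$, $|b|\le z\sqrt\varepsilon$ and $|x|\le z$. By (9) and $j!\ge(j/e)^j$, the term of order $j\ge1$ has absolute value at most
$$\frac{\varepsilon^{j/2}(z+2\sqrt j)^{2j}}{j!}\le\big(e(z+2)^2\sqrt\varepsilon\big)^j=\omega^j.$$
The terms of orders $1,\dots,\kappa$ integrate to zero under $\nu$. Therefore $|dP_i/dP_0-1|\le\sum_{j>\kappa}\omega^j\le e^{-2L}$.

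Finally, $\mathrm{TV}(P_0,P_i)=\mathbb E_0(1-dP_i/dP_0)_+$. Together with (10), this is at most $P_0(i\in\mathcal U)+2e^{-z^2/2}+e^{-2L}$. ∎

## Appendix H. Proof of Theorem 5.4

Use $n-1$ independent epochs of $S'=\lfloor S/(n-1)\rfloor$ tasks each, and give zero loss in any remaining rounds. Each epoch draws $i$ uniformly from $\{1,\dots,N\}$ and then draws its tasks independently under hypothesis $i$. Set
$$h=\min\Big\{\tau_0,\ \frac{\varepsilon d'}\Gamma,\ \frac{\varepsilon\eta N}{20\Gamma S'}\Big\},\qquad \sigma=\sqrt{h/\tau_0}.$$
The comparator plays $a_i$ in tasks with $\langle v_i,g\rangle=z$, and $a_0$ in the other tasks. It keeps its last action in the remaining rounds. It has at most $S$ segments and $n$ distinct actions.

Fix one epoch. Conditioning on earlier epochs and on the learner's seed, we may treat the learner as deterministic. Extend it arbitrarily to observations outside $[0,1]$.

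**The learner rarely plays the hidden action.** Let $\bar P_i$ be the law of the epoch's transcript under hypothesis $i$. Couple $\bar P_0$ and $\bar P_i$ one task at a time. This bounds their total variation distance by the sum over tasks of the conditional distances, averaged under $\bar P_0$. Lemma 5.3 then gives
$$\frac1N\sum_{i=1}^N\mathrm{TV}(\bar P_0,\bar P_i)\le S'\Big(\frac{\Gamma h}{\varepsilon N}+3e^{-2L}\Big)\le\frac\eta{10}.$$
Under $\bar P_0$, the fraction of rounds spent on $a_i$ averages to at most $1/N$ over $i$. So the expected fraction of rounds in which the learner plays the hidden action is at most $1/N+\eta/10\le\eta/4$.

**Bounded losses.** Let $\mathcal G$ be the event that $|\xi_t|\le z$ in every round of the epoch, and $|\langle v_j,g\rangle|\le3z/4$ in every task for every $j\ne i$. By Lemmas 5.1 and 5.2, $\langle v_j,g\rangle$ is the sum of a term of absolute value at most $z/2$ and a centered Gaussian of variance at most one. Hence
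$$\mathbb P(\mathcal G^c)\le2Te^{-128L}+2KS'e^{-8L}\le\eta/4.$$
On $\mathcal G$, all losses lie in $[0,1]$, no action other than $a_i$ ever beats $a_0$, and the comparator is optimal in every round.

**Regret.** Relative to $a_0$, the comparator gains $\sigma/32$ in each round of a task with $\langle v_i,g\rangle=z$. On $\mathcal G$, the learner gains at most $\sigma/32$ when it plays $a_i$, and nothing otherwise. Thus
$$\mathbb E\big[\text{regret in the epoch}\cdot\mathbb I(\mathcal G)\big]\ge\frac\sigma{32}S'\tau_0\Big(\eta-\frac\eta4-\frac\eta4\Big)=\frac\eta{64}S'\sqrt{h\tau_0}.$$
Let the adversary draw each epoch conditionally on $\mathcal G$. This is a valid oblivious adversary, and its expected regret in the epoch is at least the same positive quantity.

Since $(n-1)S'\ge S/2$, the total regret is at least $\frac\eta{128}S\sqrt{h\tau_0}$. Finally, $S\tau_0\ge T/2$ and $S/S'\ge n-1$ give
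$$S^2h\tau_0\ge\min\Big\{\frac{T^2}4,\ \frac{\varepsilon}{2\Gamma}\,d'ST,\ \frac{\varepsilon\eta}{40\Gamma}\,(n-1)NT\Big\}.$$
The factors $\Gamma$, $1/\eta$ and $1/\varepsilon$ are absorbed in $\Lambda$, which proves the theorem. ∎
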